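# Sharp Minimax Estimation of the Scale of a Lévy Process with a Brownian Part under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be a Lévy process of known law, with a standard Brownian part and an arbitrary Lévy measure $\nu$. The data are $Y_i=\sigma X_{i/n}+\tau\epsilon_i$, $i=1,\dots,n$, where the noise is standard normal and $(\sigma,\tau)$ ranges over a compact rectangle. We determine the minimax risk for $\sigma^2$ up to a factor $1+o(1)$. If $\nu$ has no singular continuous part, the Brownian value $8\tau\sigma^3n^{-1/2}$ is multiplied by $\mathrm E(1+Q)^{-1}$, where $Q$ is the sum of the squares of those jumps whose sizes are atoms of $\nu$. In general a minimax constant does not exist. We construct centered processes with bounded jumps for which the normalized minimax risk oscillates by an arbitrarily large factor. For exact dimensional jump distributions on $[1,2]$, the Brownian constant persists in logarithmic mean if and only if the dimension is one.

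**Key words and phrases:** Information Dimension, Lévy Process, Microstructure Noise, Minimax, Pitman Estimator, Singular Measures, Spectral Estimators.

## 1. Introduction

Consider the observations
$$Y_i=\sigma X_{i/n}+\tau\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $X$ is a Lévy process and the $\epsilon_i\overset{iid}{\sim}\mathcal N(0,1)$ are independent of $X$. The law of $X$ is known. Its Gaussian part is a standard Brownian motion $W$; any other nonzero Gaussian coefficient can be absorbed into $\sigma$. The drift and the Lévy measure $\nu$ are arbitrary. The unknown pair $(\sigma,\tau)$ belongs to $\Theta=[\sigma_-,\sigma_+]\times[\tau_-,\tau_+]$, where $0<\sigma_-<\sigma_+<\infty$ and $0<\tau_-\le\tau_+<\infty$. We study
$$R_n:=\inf_{\hat\sigma^2}\sup_{(\sigma,\tau)\in\Theta}\frac{n^{1/2}}{8\tau\sigma^3}\,\mathrm E\left(\hat\sigma^2-\sigma^2\right)^2 .\tag{1.2}$$

For $X=W$, Cai, Munk and Schmidt-Hieber (2010) prove $R_n\to1$ by means of a spectral estimator; see also Gloter and Jacod (2001). In their final section they propose to replace $W$ by a centered Lévy process with finite fourth moment. We ask how far sharp minimax theory extends in this direction.

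For a Borel set $A$, let $Q(A):=\sum_{t\le1}(\Delta X_t)^2\,1\{\Delta X_t\in A\}$ and
$$\kappa(A):=\mathrm E\frac1{1+Q(A)}=\int_0^\infty\exp\Big(-z-\int_A(1-e^{-zx^2})\,\nu(dx)\Big)dz .$$
Let $\mathcal A$ be the set of atoms of $\nu$, and let $\mathcal S\supset\mathcal A$ be a Lebesgue null Borel set carrying the singular part of $\nu$. We prove that
$$0<\kappa(\mathcal S)\le\liminf_nR_n\le\limsup_nR_n\le\kappa(\mathcal A)\le1.\tag{1.3}$$
So the rate is always $n^{-1/4}$, and the sharp constant is $8\tau\sigma^3\kappa(\mathcal A)$ whenever $\nu$ has no singular continuous part. For example, if $X$ is $W$ plus a compensated Poisson process of intensity $\alpha$, then $R_n\to(1-e^{-\alpha})/\alpha$. If the jumps are instead uniform on an interval, however short, then $R_n\to1$.

The bounds (1.3) cannot be improved in general. We construct processes, centered and with all moments, for which $\limsup R_n=1$ and $\liminf R_n=\kappa(\mathcal S)$ is as small as we please. Hence no theorem asserting the existence of a minimax constant can hold over the proposed class. All of this follows from a reduction, valid for every $\nu$, of $R_n$ to the risk in a simple problem involving only the large jumps.

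The closest earlier result is due to Koike (2017, Section 5). He treats noisy Brownian motion with finitely many jumps at given times, whose sizes are free parameters, and finds the efficient variance $2\sigma\tau n^{-1/2}$ for $\sigma$ and for each jump size. For finitely many jumps that are known multiples of $\sigma$, the factor $1+Q$ in the information can be read off from this. Jump sizes without noise are studied by Clément, Delattre and Gloter (2014). Aït-Sahalia and Jacod (2007, 2008) show, also without noise, that a jump process whose known law does not involve $\sigma$ leaves the asymptotic information unchanged. Bull (2014) obtains rates for time changes of noisy Lévy processes with arbitrary jump activity.

The influence of the Lebesgue decomposition has a counterpart in information theory. Wu and Verdú (2011) show that the normalized error in denoising one random variable tends to zero for discrete laws, tends to one for absolutely continuous laws, and can oscillate for singular ones. Its logarithmic mean is the information dimension; see also Guionnet and Shlyakhtenko (2007). We use these ideas after the reduction. Our preliminary estimator combines the blockwise spectral statistics of Reiß (2011) with empirical characteristic functions, as in Todorov and Tauchen (2012) and Bull (2014). To our knowledge, the reduction for arbitrary $\nu$ and its consequences for (1.2) are new.

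Section 2 contains the estimator, the lower bound and the proof of (1.3). Singular jump distributions are treated in Section 3, and Section 4 discusses the scope of the results. Technical lemmas are proved in Appendices A to C.

*Notation:* We write $\operatorname{mmse}(Z\mid U):=\mathrm E(Z-\mathrm E[Z\mid U])^2$ and abbreviate total variation by TV. Constants $C$ may change from line to line. Randomized estimators are allowed, which by Jensen's inequality does not change $R_n$.

## 2. The Estimator and Matching Risk Bounds

Fix $\eta>0$ with $\nu(\{-\eta,\eta\})=0$; this excludes only countably many values. Decompose $X$ into independent processes,
$$X=W+M+J,\qquad J=\sum_{j=1}^kx_j1_{[t_j,1]},$$
where $J$ collects the jumps with $|x_j|>\eta$, and $M$ contains the drift and the other jumps. The quadratic variation $Q_0:=[M]_1$ has mean
$$v(\eta):=\int_{|x|\le\eta}x^2\,\nu(dx),$$
and $v(\eta)\to0$ as $\eta\to0$. Set
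$$s_n(\sigma,\tau):=(2\tau/\sigma)^{1/2}n^{-1/4},\qquad\text{so that}\quad 8\tau\sigma^3n^{-1/2}=4\sigma^4s_n^2 .$$
As $(\sigma,\tau)$ runs through $\Theta$, $s_n$ runs through an interval $[c_-n^{-1/4},c_+n^{-1/4}]$.

Let $Z_0,Z_1,\dots$ be independent standard normal variables, independent of $X$. For $s>0$ define the vector $U(s)$, of random length $k$, by
$$U_j:=e^{-sZ_0}(x_j+sZ_j),\qquad j=1,\dots,k,\tag{2.1}$$
and put
$$\Phi_\eta(s):=\operatorname{mmse}(Z_0\mid U(s)),\qquad\Phi_{n,\eta}:=\sup_{(\sigma,\tau)\in\Theta}\Phi_\eta(s_n(\sigma,\tau)).\tag{2.2}$$

The heuristic behind (2.2) is as follows. The Brownian part yields an estimate $\sigma e^{sZ_0}$ of $\sigma$, and the $j$th jump is measured as $\sigma(x_j+sZ_j)$. The ratios $U_j$ are free of $\sigma$. They reveal part of the error $Z_0$ if $\nu$ has structure at scale $s$. Thus $\Phi_\eta$ is the risk of an estimator of the type introduced by Pitman (1939).

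### 2.1. Upper Bound

The construction has three steps and uses tuning constants $L,u>0$, $l_0\in\mathbb N$ and $\gamma\in(0,1/2)$. We assume throughout that $n$ is large.

First we estimate $\sigma$ from the Brownian part. Let $\tilde\tau$ minimize
$$\Big|e^{-\tau^2}-\frac1{n-1}\sum_{i=2}^n\cos(Y_i-Y_{i-1})\Big|$$
over $[\tau_-,\tau_+]$. With $m=\lfloor L\sqrt n\rfloor$ and $r=\lfloor n/m\rfloor$, define for $1\le b\le r$ and $1\le l\le l_0$
$$S_{b,l}:=\sqrt{\frac2m}\sum_{i=1}^m\cos\Big(\frac{\pi l(i-1/2)}m\Big)Y_{(b-1)m+i},\qquad T_l:=\frac1r\sum_{b=1}^r\cos(uS_{b,l}).$$
Let $F_{l,n}(\sigma,\tau)$ be the expectation of $T_l$ when $X$ is replaced by $W+M$; it is given in (A.1). Let $\tilde\sigma_l$ minimize $|F_{l,n}(\cdot,\tilde\tau)-T_l|$ over $[\sigma_-/2,2\sigma_+]$. With $\bar\lambda_l=L^2/(\pi l)^2$, set
$$w_l(\sigma,\tau):=\frac{u^4\bar\lambda_l^2}{8\sinh^2\left(u^2(\sigma^2\bar\lambda_l+\tau^2)/2\right)},\qquad\tilde\sigma^2:=\frac{\sum_lw_l(\tilde\sigma_1,\tilde\tau)\,\tilde\sigma_l^2}{\sum_lw_l(\tilde\sigma_1,\tilde\tau)} .$$

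Next we measure the large jumps. Let $\ell=\lceil n^{1/4}\rceil$, and flag an index $i\in(\ell,n-\ell]$ if
$$\Big|\frac1\ell\sum_{a=0}^{\ell-1}(Y_{i+a}-Y_{i+a-\ell})\Big|>\tilde\sigma\eta.\tag{2.3}$$
Let $\hat\imath_1<\dots<\hat\imath_{\hat k}$ be the flagged indices that have no flagged index among their $2\ell$ predecessors. Put
$$\hat y_j:=\sum_{a=1}^m\pi_a\left(Y_{\hat\imath_j+\ell+a}-Y_{\hat\imath_j-\ell-a}\right),\qquad\pi_a\propto\exp\Big(-\frac{\tilde\sigma a}{\tilde\tau\sqrt n}\Big),\quad\sum_{a=1}^m\pi_a=1,$$
with $\hat y_j=0$ if an index is out of range.

Finally we correct $\tilde\sigma$. Let $g_s(y)$ be $\mathrm E[Z_0\mid U(s)=y]$, computed by Bayes' formula and truncated to $[-B,B]$, where $B=\gamma^{-1/8}$. If $k=0$ almost surely, let $g_s=0$. We randomize the arguments slightly, so that no regularity of $g_s$ is needed. With $\hat s=s_n(\tilde\sigma,\tilde\tau)$ and auxiliary independent standard normal variables $N,N_0,N_1,\dots$, let
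$$\bar s:=\hat se^{\gamma N},\qquad\bar\sigma:=\tilde\sigma e^{\gamma\hat sN_0},\qquad\bar y_j:=\hat y_j+\gamma\hat s\tilde\sigma N_j .$$
The estimator is
$$\hat\sigma^2:=\bar\sigma^2\exp\left(-2\hat s\,g_{\bar s}(\bar y_1/\bar\sigma,\dots,\bar y_{\hat k}/\bar\sigma)\right).\tag{2.4}$$

**Theorem 1.** *Assume model (1.1) and $\nu(\{-\eta,\eta\})=0$. For each $\gamma\in(0,1/2)$ there are $L,l_0,u$ such that the estimator (2.4) satisfies, uniformly on $\Theta$,*
$$\frac{n^{1/2}}{8\tau\sigma^3}\mathrm E(\hat\sigma^2-\sigma^2)^2\le\Phi_\eta(s_n(\sigma,\tau))+C\gamma^{1/4}+o(1),$$
*where $C$ depends only on $\nu$ and $\eta$. In particular, $\limsup_n(R_n-\Phi_{n,\eta})\le0$.*

*Proof.* By compactness it suffices to argue along sequences $(\sigma_n,\tau_n)\to(\sigma,\tau)$ in $\Theta$. Write $s=s_n(\sigma_n,\tau_n)$ and
$$\rho:=\log(\bar s/s),\qquad\xi_0:=s^{-1}\log(\bar\sigma/\sigma_n),\qquad\xi_j:=s^{-1}(\bar y_j/\sigma_n-x_j).$$
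Denote by $g$ the value of $g_{\bar s}$ in (2.4). On $\{\hat k=k\}$ its arguments are $e^{-s\xi_0}(x_j+s\xi_j)$, so $g$ is a function of $(x,\rho,\xi)$.

The normalized error is
$$\frac{\hat\sigma^2-\sigma_n^2}{2\sigma_n^2s}=\frac{\exp(2s\xi_0-2\hat sg)-1}{2s}.$$
By Lemma A.1, $\xi_0$ is bounded in $L^4$, and the bounded ratio $\hat s/s$ tends to one in probability. Also $s|\xi_0|$ is bounded by a constant times $1+s|N_0|$. The normalized error is therefore bounded in $L^3$, and it equals $\xi_0-g+o_P(1)$. Hence the normalized risk is $\mathrm E(\xi_0-g)^2+o(1)$.

Choose the tuning constants so that the variances $\omega_0,\omega_1$ in Lemmas A.1 and A.2 lie in $[1-\gamma,1+\gamma]$ on all of $\Theta$. Adding an independent nondegenerate Gaussian vector turns weak convergence into convergence in TV. This remains true if its standard deviations are random and converge in probability to positive constants, as one sees from Skorokhod's representation. So, given $J$, Lemma A.2 shows that $P(\hat k=k\mid J)\to1$ and that $(\rho,\xi_0,\dots,\xi_k)$ converges in TV to independent centered normal variables with variances
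$$\gamma^2,\quad\omega_0+\gamma^2,\quad\omega_1+\gamma^2,\ \dots,\ \omega_1+\gamma^2 .$$

Compare this with the ideal law under which $\rho\sim\mathcal N(0,\gamma^2)$ is independent of $(x,Z)$ and $\xi_j=e^\rho Z_j$ for $0\le j\le k$. The TV distance between $\mathcal N(0,a)$ and $\mathcal N(0,a')$ is at most $C|\log(a/a')|$, and $\mathrm Ek<\infty$. Thus the actual and ideal laws of $(x,\rho,\xi)$ are within $C\gamma+o(1)$ in TV.

Under both laws $\mathrm E\xi_0^2=1+O(\gamma)+o(1)$. By a maximal coupling and the Cauchy–Schwarz inequality, the two expectations of $g^2-2\xi_0g$ differ by at most $CB^2\sqrt\gamma+o(1)$. Under the ideal law, $g=g_{se^\rho}(U(se^\rho))$. By Jensen's inequality, the truncation changes the conditional mean by at most $\|(|Z_0|-B)_+\|_2\le CB^{-2}$ in $L^2$. Altogether,
$$\mathrm E(\xi_0-g)^2\le\mathrm E\,\Phi_\eta(se^{\gamma N})+CB^{-2}+CB^2\sqrt\gamma+o(1).$$
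Lemma C.1 (ii) and the choice of $B$ give the first assertion. The second follows by letting $\gamma\to0$. □

### 2.2. Lower Bound

**Theorem 2.** *Assume model (1.1) and $\nu(\{-\eta,\eta\})=0$. With an absolute constant $C$,*
$$\liminf_n\,(R_n-\Phi_{n,\eta})\ge-Cv(\eta)^{1/4}.$$
*Consequently, $\limsup_n|R_n-\Phi_{n,\eta}|\to0$ as $\eta\to0$ through such values.*

*Proof.* Work along a subsequence that attains the lower limit. Choose $(\sigma_n,\tau_n)\in\Theta$ such that $s=s_n(\sigma_n,\tau_n)$ satisfies $\Phi_\eta(s)=\Phi_{n,\eta}+o(1)$. We may assume that $(\sigma_n,\tau_n)$ converges.

Fix $\Lambda>0$. Put $\tau=\tau_n$ and $\sigma=\sigma_ne^{s\theta}$, where $\theta$ is uniform on $[0,\Lambda]$ or on $[-\Lambda,0]$, whichever keeps $\sigma$ in $[\sigma_-,\sigma_+]$ for large $n$. After projection onto the range of $\sigma^2$, an estimator has the form $\sigma_n^2e^{2s\hat\theta}$ with $|\hat\theta|\le\Lambda$. Its normalized loss is $(1+O(s))(\hat\theta-\theta)^2$. Revealing $M$ and the times of the large jumps, we obtain
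$$R_n\ge\operatorname{mmse}(\theta\mid Y,M,k,t_1,\dots,t_k)-o(1).\tag{2.5}$$

Let $Z'$ be a further independent standard normal variable, and put
$$V':=\sqrt{Q_0}\,\theta+Z',\qquad V_0:=\theta+Z_0,\qquad V_j:=e^{s\theta}(x_j+sZ_j),\quad1\le j\le k.\tag{2.6}$$
By Lemma B.2, along a further subsequence the right side of (2.5) equals
$$\operatorname{mmse}(\theta\mid Q_0,V',V_0,\dots,V_k)+o(1).$$
Now $\theta=V_0-Z_0$, $e^{-sV_0}V_j=U_j$ and $V'-\sqrt{Q_0}V_0=Z'-\sqrt{Q_0}Z_0$. So this mean squared error is
$$\operatorname{mmse}\left(Z_0\mid U(s),\,Q_0,\,\theta+Z_0,\,Z'-\sqrt{Q_0}Z_0\right).$$

Replace the last two observations by $\theta$ and $Z'$. Conditioning on $(Z_0,U(s),Q_0)$ shows that the joint law changes in TV by at most
$$\mathrm E\big[|Z_0|(\Lambda^{-1}+\sqrt{Q_0})\big]\le\Lambda^{-1}+\sqrt{v(\eta)}.$$
The triple $(Q_0,\theta,Z')$ is independent of $(Z_0,U(s))$. Lemma C.1 (i) therefore yields
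$$R_n\ge\Phi_\eta(s)-C\big(\Lambda^{-1}+\sqrt{v(\eta)}\big)^{1/2}-o(1).$$
Let $\Lambda\to\infty$. The last assertion follows with Theorem 1. □

### 2.3. The Minimax Constant

**Theorem 3.** *Assume model (1.1).*

*(i) The inequalities (1.3) hold for every Lévy measure $\nu$.*

*(ii) If $\nu$ has no singular continuous part, then*
$$\lim_nR_n=\int_0^\infty\exp\Big(-z-\sum_{x\in\mathcal A}\nu(\{x\})(1-e^{-zx^2})\Big)dz .$$

*Proof.* Part (ii) is (i) with $\mathcal S=\mathcal A$. Positivity in (1.3) holds because $Q(\mathbb R)<\infty$ almost surely. Write $A_\eta=A\cap\{|x|>\eta\}$. Since $\kappa(A_\eta)\to\kappa(A)$ as $\eta\to0$, Theorems 1 and 2 reduce (i) to
$$\kappa(\mathcal S_\eta)\le\liminf_{s\to0}\Phi_\eta(s)\le\limsup_{s\to0}\Phi_\eta(s)\le\kappa(\mathcal A_\eta).\tag{2.7}$$

For the first inequality, reveal which $x_j$ lie in $\mathcal S$, together with their values. The remaining $x_j$ are conditionally independent with a Lebesgue density $f$. Given $Z_0=z$, the density of such a $U_j$ is a dilation of a Gaussian smoothing of $f$, and it tends to $f$ in $L^1$. For a revealed $x_j$, the conditional law of $(U_j-x_j)/s$ tends to $\mathcal N(-x_jz,1)$ in TV. In the limit the posterior variance of $Z_0$ is $(1+Q(\mathcal S_\eta))^{-1}$, and Lemma C.1 (i) applies.

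For the last inequality we use the following observation, which will be needed again.

**Recovery principle.** *Suppose that, along a sequence $s\to0$, a possibly randomized rule based on $U(s)$ identifies $\{j:x_j\in A\}$ with probability tending to one, and provides $\hat x_j=x_j+o_P(s)$ for these $j$. Then $\limsup\Phi_\eta(s)\le\kappa(A_\eta)$ along this sequence.*

Indeed, with sums over these $j$,
$$-\frac{\sum\hat x_j(U_j-\hat x_j)}{s(1+\sum\hat x_j^2)}\ \overset P\longrightarrow\ Z_0-\frac{Z_0+\sum x_jZ_j}{1+\sum x_j^2}.$$
The last fraction has second moment $\kappa(A_\eta)$. Truncate the left side at a fixed level, let $s\to0$, and then let the level tend to infinity. This proves the principle.

If $A$ is a finite set of atoms, declare $\hat x_j=a\in A$ whenever $|U_j-a|\le\sqrt s$. The principle applies, and letting $A$ increase to $\mathcal A$ completes (2.7). □

## 3. Singular Jump Distributions

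In this section $\nu=\alpha\mu$, where $\alpha>0$ and $\mu$ is a probability measure on $[1,2]$. Then $X$ has all moments, and it is centered for a suitable drift. We take $\eta=1/2$ and drop it from the notation. Since $v(\eta)=0$, Theorems 1 and 2 give
$$R_n=\Phi_n+o(1).\tag{3.1}$$
Write $Q=\sum_{j\le k}x_j^2$ and $\kappa_\mu=\mathrm E(1+Q)^{-1}$. Since $Q\ge k$, we have $\kappa_\mu\le(1-e^{-\alpha})/\alpha$.

### 3.1. Nonexistence of a Minimax Constant

Let $\mathcal D\subset\mathbb N$ be such that both $\mathcal D$ and its complement contain arbitrarily long runs of consecutive integers. With independent fair digits $e_i\in\{0,1\}$, let $\mu_{\mathcal D}$ be the law of $1+\sum_{i\in\mathcal D}e_i2^{-i}$.

**Theorem 4.** *Assume model (1.1) with $\nu=\alpha\mu$, where $\alpha>0$ is fixed. The set of limit points of $(R_n)$ is the whole interval $[\kappa_\mu,1]$*

*(i) for $\mu=\mu_{\mathcal D}$,*

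*(ii) and for all $\mu$ in a dense $G_\delta$ subset of the probability measures on $[1,2]$, equipped with the weak topology.*

*Proof.* By Theorem 3, all limit points lie in $[\kappa_\mu,1]$. By (3.1) and Lemma C.1 (ii), $R_{n+1}-R_n\to0$. So it suffices to show that both endpoints are limit points.

*(i)* Consider runs $\{a+1,\dots,a+2h\}$ with $h\to\infty$, and take $n=16^{a+h}$. Every $s=s_n(\sigma,\tau)$ is then of order $2^{-a-h}$, so that $2^{-a-2h}=o(s)$ and $s=o(2^{-a})$.

If the run is disjoint from $\mathcal D$, each $x_j$ is within $2^{-a-2h}$ of the lattice $2^{-a}\mathbb Z$. Rounding $U_j$ to this lattice gives $x_j+o_P(s)$. The recovery principle yields $R_n\to\kappa_\mu$ along these $n$.

If the run lies in $\mathcal D$, form $x_j'$ from $x_j$ by including all digits with $i>a$. Then $|x_j'-x_j|\le2^{-a-2h}=o(s)$. So replacing $x_j$ by $x_j'$ changes the law of $(Z_0,U(s))$ by $o(1)$ in TV. The law of $x_j'$ is a mixture of uniform laws on subintervals of $[1,2]$ of length $2^{-a}$. For fixed $Z_0$ and $Z_j$, the map $x\mapsto e^{-sZ_0}(x+sZ_j)$ moves their endpoints by $O(s)=o(2^{-a})$. Hence $(Z_0,U(s))$ is within $o(1)$ in TV of $(Z_0,x')$, whose components are independent. Lemma C.1 (i) gives $R_n\to1$ along these $n$.

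*(ii)* Let $f_{s,\mu}$ be the density of $\mu*\mathcal N(0,s^2)$. Given $k$ and $Z_0=z$, the vector $U(s)$ has density $\prod_je^{sz}f_{s,\mu}(e^{sz}y_j)$, which is pointwise continuous in $(s,\mu)$. By Scheffé's lemma and Lemma C.1 (i), $\Phi$ is jointly continuous in $(s,\mu)$. So $\Phi_n$ is continuous in $\mu$, and so is $\kappa_\mu$. For each $p\in\mathbb N$, the sets
$$\bigcup_{n\ge p}\{\mu:\Phi_n>1-1/p\}\qquad\text{and}\qquad\bigcup_{n\ge p}\{\mu:\Phi_n<\kappa_\mu+1/p\}$$
are therefore open. By (2.7), the first contains every absolutely continuous $\mu$ and the second every finitely supported $\mu$, so both are dense. By Baire's theorem, the intersection of all these sets is a dense $G_\delta$, and on it both endpoints are limit points. □

### 3.2. The Role of Dimension

The measure $\mu$ is called exact dimensional with dimension $d$ if $\log\mu([x-\delta,x+\delta])/\log\delta\to d$ as $\delta\to0$, for $\mu$-almost all $x$. Define the logarithmic mean
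$$\bar R_N:=\frac{\sum_{n\le N}R_n/n}{\sum_{n\le N}1/n}.$$

**Theorem 5.** *Assume model (1.1) with $\nu=\alpha\mu$, where $\mu$ is an exact dimensional probability measure on $[1,2]$ with dimension $d$. Then*

*(i) $\liminf_N\bar R_N\ge\mathrm E\left(1+(1-d)Q\right)^{-1}$,*

*(ii) $\limsup_N\bar R_N\le1-c(1-d)$, where $c=(1-e^{-\alpha})c_-^2/(9c_+^2)$,*

*(iii) and $\bar R_N\to1$ if and only if $d=1$, while $\bar R_N\to\kappa_\mu$ if and only if $d=0$.*

For the middle thirds Cantor measure on $[1,2]$, for instance, all limit points of $\bar R_N$ lie strictly between $\kappa_\mu$ and $1$.

*Proof.* We begin with facts from Wu and Verdú (2011) and include the short argument. Let $x\sim\mu$ and $Z\sim\mathcal N(0,1)$ be independent, and put
$$\chi(s):=\mathrm E\left(\mathrm E[Z\mid x+sZ]\right)^2\in[0,1].$$
Then $\chi(s)/s^2$ is the Fisher information of $x+sZ$ for location, and it decreases in $s$. Also $s^2(1-\chi(s))=\operatorname{mmse}(x\mid x+sZ)$, which increases in $s$. So for $s\le s'$,
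$$\chi(s')\le(s'/s)^2\chi(s),\qquad1-\chi(s)\le(s'/s)^2(1-\chi(s')).\tag{3.2}$$

Let $H$ and $h$ denote discrete and differential entropy. For a compactly supported exact dimensional measure, $H(\lfloor x/s\rfloor)/\log(1/s)\to d$ (Young (1982)). With $A=\lfloor x/s\rfloor$ and $A'=x/s+Z$,
$$h(A')=H(A)+h(A'\mid A)-H(A\mid A').$$
The last two terms are bounded, because $A'-A$ is $Z$ plus an independent variable in $[0,1]$. Thus $h(x+sZ)=(1-d+o(1))\log s$. De Bruijn's identity (Stam (1959)) states that the derivative of $h(x+sZ)$ with respect to $\log s$ is $\chi(s)$. Using (3.2) to compare sums with integrals, we get for every $c'>0$
$$\frac1{\log N}\sum_{n\le N}\frac{\chi(c'n^{-1/4})}n\to1-d.\tag{3.3}$$

*(i)* Partition $[1,2]$ into finitely many intervals of length at most $\delta$. Reveal the interval $I_j$ that contains $x_j$, and let $b_j$ be its right endpoint. The conditional law of $x_j$ is again exact dimensional with dimension $d$, so its function $\chi_{I_j}$ satisfies (3.3). With $V=x_j+sZ_j$, and conditionally on $I_j$, the Fisher information of $U_j$ about $Z_0$ is
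$$\mathrm E\left(s-V\,\mathrm E[Z_j\mid V]\right)^2\le b_j^2\chi_{I_j}(s)+O(s).$$
For a standard normal prior and Fisher information $\mathcal I$, the van Trees inequality bounds the Bayes risk below by $(1+\mathcal I)^{-1}$ (Gill and Levit (1995)). Hence
$$\Phi(s)\ge\mathrm E\Big(1+\sum_jb_j^2\chi_{I_j}(s)\Big)^{-1}-O(s).$$
Take $s=c_+n^{-1/4}$ and average logarithmically. By (3.1), Jensen's inequality, (3.3) and dominated convergence,
$$\liminf_N\bar R_N\ge\mathrm E\Big(1+(1-d)\sum_jb_j^2\Big)^{-1}.$$
Now let $\delta\to0$.

*(ii)* We add noise to $U_j$ so that the total noise level does not depend on $x_j$. With new independent standard normal variables $Z_j'$, let
$$\tilde U_j:=U_j+s\,(8-\min(U_j^2,4))^{1/2}Z_j'.$$
Given $(x_j,Z_0)$, the law of $(\tilde U_j-x_j)/s$ tends to $\mathcal N(-x_jZ_0,9-x_j^2)$ in TV. Up to $o(1)$ in TV, jointly with $(x_j,Z_0)$, we may thus replace $\tilde U_j$ by
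$$V:=x_j+3s\tilde Z,\qquad3\tilde Z:=-x_jZ_0+(9-x_j^2)^{1/2}Z_j.\tag{3.4}$$
Here $\tilde Z$ is standard normal and independent of $x_j$, and $\mathrm E[Z_0\mid x_j,\tilde Z]=-x_j\tilde Z/3$. Since $x_j=V-3s\tilde Z$,
$$\mathrm E[Z_0\mid V]=-\tfrac13x_j\,\mathrm E[\tilde Z\mid V]+O(s)\quad\text{in }L^2.$$
Use only $\tilde U_1$ on the event $\{k\ge1\}$, and recall that $x_1\ge1$. Lemma C.1 (i) gives
$$\Phi(s)\le1-(1-e^{-\alpha})\chi(3s)/9+o(1).$$
By (3.1) and (3.2), $R_n\le1-c\,\chi(3c_+n^{-1/4})+o(1)$. Apply (3.3).

*(iii)* In view of (i) and (ii), it remains to show that $\limsup\bar R_N\le\kappa_\mu$ when $d=0$. Along any sequence $s\to0$ with $\chi(3s)\to1$, the variable $V$ in (3.4) satisfies $\operatorname{mmse}(x_j\mid V)=o(s^2)$. So $x_j$ can be estimated from $\tilde U_j$ with error $o_P(s)$, and the recovery principle gives $\limsup\Phi(s)\le\kappa_\mu$.

By (3.1) and (3.2), for each $\delta>0$ there is therefore a $\delta'>0$ such that $R_n\le\kappa_\mu+\delta$ for all large $n$ with $1-\chi(3c_+n^{-1/4})<\delta'$. By (3.3) and Markov's inequality, the remaining $n$ have logarithmic density zero. □

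## 4. Discussion: Scope of the Extension

Once jumps are present, the linear oracle of Cai, Munk and Schmidt-Hieber (2010) can no longer serve as a benchmark. Let $X$ be centered with $\mathrm EX_1^4<\infty$, and write $\Delta_iX=X_{i/n}-X_{(i-1)/n}$. Consider a quadratic form in $Y$, minus a constant, that is unbiased for all $\sigma^2$ at a given $\tau$. Its conditional mean given $X$ is $\sigma^2\sum_{i,l}B_{il}\Delta_iX\Delta_lX$, with $\operatorname{tr}B=n/\mathrm EX_1^2$. The diagonal and off-diagonal parts are uncorrelated, so its variance is at least
$$\frac{\sigma^4}n\int x^4\nu(dx)\sum_iB_{ii}^2\ \ge\ \frac{\sigma^4\int x^4\nu(dx)}{(\mathrm EX_1^2)^2}.$$
This is why Section 2.1 uses bounded functions of the spectral statistics.

The Brownian part cannot simply be omitted. The symmetric pure jump process with $\nu(dx)=|x|^{-1}e^{-|x|}dx$ is centered and has all moments. The Lévy measures of $\sigma X$ and $\sigma'X$ are symmetric and at finite Hellinger distance, so the two processes have equivalent laws on $[0,1]$ (Sato (1999), Theorem 33.1). Then $\sigma^2$ cannot be estimated consistently.

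Our upper bounds require that the law of $X$ is known and that $\Theta$ is compact. For $0<d<1$, Theorem 5 bounds the logarithmic mean but does not identify it.

## Appendix A. Lemmas for the Upper Bound

Here the true parameters are $(\sigma_n,\tau_n)\to(\sigma,\tau)$ in $\Theta$, and $s=s_n(\sigma_n,\tau_n)$. Conditioning on $J$ means treating it as a fixed step function, with distinct jump times in $(0,1)$ and $|x_j|>\eta$.

**Lemma A.1.**

*(i) We have $\mathrm E(\tilde\sigma-\sigma_n)^4=O(n^{-1})$.*

*(ii) Given $J$, $\tilde\tau\to\tau$ in probability and*
$$s^{-1}\log(\tilde\sigma/\sigma_n)=\sum_{b=1}^r\zeta_b+o_P(1)\overset L\longrightarrow\mathcal N(0,\omega_0).$$
*The $\zeta_b$ are centered and uniformly $O(r^{-1/2})$. Each depends only on the increments of $W+M$ and the noise within block $b$.*

*(iii) For each $\gamma>0$ and all large $L$, there are $l_0$ and $u$ such that $|\omega_0-1|\le\gamma$ on $\Theta$.*

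*Proof.* The summands defining $\tilde\tau$ are bounded and one-dependent, with mean $e^{-\tau_n^2}+O(1/n)$. Hence $\mathrm E(\tilde\tau-\tau_n)^4=O(n^{-2})$. The same holds with $J$ removed, and $J$ affects at most $k$ summands. So $\tilde\tau-\tau_n=O_P(n^{-1/2})$ also given $J$.

The cosine vectors in $S_{b,l}$ are orthonormal and orthogonal to constants. By summation by parts, the signal part of $S_{b,l}$ is $\sigma_n\sum_ia_{l,i}\Delta_{(b-1)m+i}X$, where
$$a_{l,i}=-\sqrt{\frac2m}\,\frac{\sin(\pi l(i-1)/m)}{2\sin(\pi l/(2m))}.$$
The vectors $a_l$ are orthogonal, $\max_i|a_{l,i}|=O(n^{1/4})$, and $|a_l|^2/n\to\bar\lambda_l$. Let
$$\Psi(z)=\mathrm ib_0z+\int_{|x|\le\eta}(e^{\mathrm izx}-1-\mathrm izx)\,\nu(dx)$$
be the characteristic exponent of $M$. Then
$$F_{l,n}(\sigma,\tau)=e^{-u^2(\sigma^2|a_l|^2/n+\tau^2)/2}\operatorname{Re}\exp\Big(\frac1n\sum_{i=1}^m\Psi(u\sigma a_{l,i})\Big).\tag{A.1}$$

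By dominated convergence, $|\Psi(z)|+|z\Psi'(z)|=o(z^2)$ as $|z|\to\infty$. So the last exponent in (A.1) and its derivative in $\sigma$ are $(m/n)\,o(\sqrt n)=o(1)$. It follows that
$$F_{l,n}\to F_l:=e^{-u^2(\sigma^2\bar\lambda_l+\tau^2)/2}$$
in $C^1$ on compact subsets of $(0,\infty)^2$. It also follows that the contribution of $M$ to $S_{1,l}$ tends to zero in probability.

Let $S^\circ_{b,l}$ and $T_l^\circ$ be computed with $J$ removed, so that $|T_l-T_l^\circ|\le2k/r$. Since $\partial_\sigma F_l<0$,
$$|\tilde\sigma_l-\sigma_n|\le C\left(|T_l^\circ-F_{l,n}(\sigma_n,\tau_n)|+k/r+|\tilde\tau-\tau_n|\right).$$
Here $T_l^\circ$ is a mean of $r$ bounded i.i.d. variables. As $\tilde\sigma^2$ is a convex combination of the $\tilde\sigma_l^2$, this proves (i).

The vector $(S^\circ_{1,l})_l$ tends in law to independent $\mathcal N(0,\sigma^2\bar\lambda_l+\tau^2)$ variables. For these, $\cos(u\,\cdot)$ has variance $(1-F_l^2)^2/2$. Given $J$, the mean value theorem yields
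$$\sqrt r(\tilde\sigma_l^2-\sigma_n^2)=-\frac{2\sqrt r\,(T_l^\circ-F_{l,n}(\sigma_n,\tau_n))}{u^2\bar\lambda_lF_l(\sigma,\tau)}+o_P(1).$$
By the Lindeberg theorem, these variables tend jointly to independent $\mathcal N(0,1/w_l)$ variables. The estimated weights are consistent, so (ii) holds with $\omega_0=L/(8\tau\sigma^3\sum_lw_l)$.

Finally, let $u\to0$, then $l_0\to\infty$, and then $L\to\infty$. Uniformly on $\Theta$,
$$\frac1L\sum_lw_l\to\frac12\int_0^\infty\frac{dz}{(\sigma^2+\pi^2\tau^2z^2)^2}=\frac1{8\tau\sigma^3},$$
which is (iii). □

**Lemma A.2.** *Given $J$, we have $P(\hat k=k\mid J)\to1$ and*
$$s^{-1}\Big(\log\frac{\tilde\sigma}{\sigma_n},\ \frac{\hat y_1}{\sigma_n}-x_1,\ \dots,\ \frac{\hat y_k}{\sigma_n}-x_k\Big)\overset L\longrightarrow\mathcal N\big(0,\operatorname{diag}(\omega_0,\omega_1,\dots,\omega_1)\big).$$
*Here $\omega_1$ depends only on $(L,\sigma,\tau)$ and tends to one, uniformly on $\Theta$, as $L\to\infty$.*

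*Proof.* Let $i_j=\lceil nt_j\rceil$. The noise contributes $O_P(\sqrt{\log n/\ell})$ to (2.3), uniformly in $i$. The contribution of $W+M$ is at most
$$\sigma_n\sup_{|t-t'|\le\ell/n}|(W+M)_t-(W+M)_{t'}|\to\sigma\max_t|\Delta M_t|<\sigma\eta\quad\text{a.s.},$$
where the strict inequality uses $\nu(\{-\eta,\eta\})=0$. The process $J$ contributes only if $|i-i_j|<\ell$ for some $j$. At $i=i_j$, the left side of (2.3) tends in probability to $\sigma|x_j|>\sigma\eta$. So with probability tending to one, $\hat k=k$ and $|\hat\imath_j-i_j|<\ell$ for all $j$.

For $0\le z\le L+1$ define
$$A^+_{j,n}(z):=n^{-1/4}\sum_{1\le a\le z\sqrt n}\left(Y_{i_j+a}-\sigma_nX_{i_j/n}\right),$$
$$A^-_{j,n}(z):=n^{-1/4}\sum_{1\le a\le z\sqrt n}\left(Y_{i_j-a}-\sigma_nX_{(i_j-1)/n}\right).$$
For large $n$, these $2k$ processes contain no jump of $J$ and are independent.

The contribution of $M$ to them is negligible, because $n^{1/4}\sup_{t\le C/\sqrt n}|M_t|\to0$ in probability. To see this, fix $\eta'<\eta$. Jumps larger than $\eta'$ are absent from this interval with probability tending to one. The scaled drift is $O(n^{-1/4})$. By Doob's inequality, the remaining scaled supremum has second moment at most $4Cv(\eta')$, which is arbitrarily small.

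By Brownian scaling and Donsker's theorem, each $A^\pm_{j,n}$ therefore converges weakly to the continuous process
$$A(z)=\sigma\int_0^zW'_y\,dy+\tau W''_z,$$
where $W'$ and $W''$ are independent Brownian motions.

Put $\beta=\sigma/\tau$ and $w(z)=\beta e^{-\beta z}/(1-e^{-\beta L})$. Uniformly in $a$,
$$\sqrt n\,\pi_a=w(a/\sqrt n)+o_P(1),\qquad n(\pi_{a+1}-\pi_a)=w'(a/\sqrt n)+o_P(1).$$
Further, $\ell=o(\sqrt n)$ and $\Delta_{i_j}X=x_j+O_P(n^{-1/2})$. Summation by parts and asymptotic equicontinuity of $A^\pm_{j,n}$ now give
$$n^{1/4}(\hat y_j-\sigma_nx_j)=\mathcal L(A^+_{j,n})-\mathcal L(A^-_{j,n})+o_P(1),$$
where $\mathcal L(f):=w(L)f(L)-\int_0^Lw'f$. The variable $\mathcal L(A)=\int_0^Lw\,dA$ is centered normal with variance
$$\sigma\tau\omega_1:=\sigma^2\int_0^L\Big(\int_z^Lw\Big)^2dz+\tau^2\int_0^Lw^2 .$$
As $L\to\infty$, this tends uniformly to $\sigma^2/(2\beta)+\tau^2\beta/2=\sigma\tau$. Since $\sqrt n\,\sigma_n^2s^2\to2\sigma\tau$, the last $k$ coordinates have the stated limit.

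Only $O(1)$ blocks meet the windows of the processes $A^\pm_{j,n}$. Deleting them changes $\sum_b\zeta_b$ by $O(r^{-1/2})$ and makes it independent of these processes. This gives the joint convergence. □

## Appendix B. Lemmas for the Lower Bound

We use the setting of the proof of Theorem 2, and identify a function $f$ with the vector $(f(i/n))_{1\le i\le n}$. Put $K=(\min(i,l)/n)_{i,l\le n}$, $\Sigma=\sigma_n^2K+\tau_n^2I_n$, $h_j=1_{[t_j,1]}$ and
$$\langle f,g\rangle_n:=s^2\sigma_n^2\,f^t\Sigma^{-1}g .$$

**Lemma B.1.** *In probability, $\langle h_j,h_l\rangle_n\to\delta_{jl}$, $\langle M,h_j\rangle_n\to0$ and $\langle M,M\rangle_n\to Q_0$.*

*Proof.* Let $D$ be the matrix of first differences, with $(Df)_1=f(1/n)$. Then $\langle f,g\rangle_n=(Df)^t\Gamma Dg$, where
$$\Gamma=s^2\sigma_n^2\left(n^{-1}\sigma_n^2I_n+\tau_n^2DD^t\right)^{-1}.$$
The matrix $DD^t$ is tridiagonal, with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. Define $\phi\in(0,1)$ by $\phi+\phi^{-1}=2+\sigma_n^2/(n\tau_n^2)$, so that $1-\phi\sim\sigma_n/(\tau_n\sqrt n)$. Solving the difference equation gives, for $i\le l$,
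$$\Gamma_{il}=\frac{s^2\sigma_n^2}{\tau_n^2(\phi^{-1}-\phi)(1+\phi^{2n+1})}\,\phi^{l-i}\,(1+\phi^{2i-1})\,(1-\phi^{2(n+1-l)}).$$
The fraction tends to one. Hence $0\le\Gamma_{il}\le C\phi^{|i-l|}$, the row sums are $O(\sqrt n)$, and $\Gamma_{ii}\to1$ uniformly for $n^{2/3}\le i\le n-n^{2/3}$. Since $Dh_j$ is the unit vector at $\lceil nt_j\rceil$, the first claim follows.

A linear function has squared norm $O(n^{-1/2})$, so we may assume that $M$ is centered. Its increments are then independent and centered, with variance $v(\eta)/n$. Both $\langle M,h_j\rangle_n$ and the off-diagonal part of $\langle M,M\rangle_n$ therefore have second moment $O(n^{-1/2})$. The diagonal part differs from $\sum_i(\Delta_iM)^2$ in $L^1$ by at most $n^{-1}v(\eta)\sum_i|\Gamma_{ii}-1|=o(1)$. Finally, $\sum_i(\Delta_iM)^2\to Q_0$ in probability. □

**Lemma B.2.** *With the variables (2.6), along a subsequence,*
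$$\operatorname{mmse}(\theta\mid Y,M,k,t_1,\dots,t_k)-\operatorname{mmse}(\theta\mid Q_0,V',V_0,\dots,V_k)\to0 .$$

*Proof.* Pass to a subsequence along which Lemma B.1 holds almost surely. Since $\theta$ is bounded, dominated convergence allows us to argue for fixed $(M,k,t_1,\dots,t_k)$. Boundedness also ensures that changes of size $o(1)$ in TV change the Bayes risk by $o(1)$.

With $H=(h_1,\dots,h_k)$, and given $(\theta,x)$, we have
$$Y-\sigma_nM=\sigma_ne^{s\theta}Hx+G,\qquad G\sim P_\theta:=\mathcal N\left(\sigma_n(e^{s\theta}-1)M,\ \sigma_n^2e^{2s\theta}K+\tau_n^2I_n\right).$$
The law $P_\theta$ does not involve $x$. Write $G=s\sigma_nH\xi+G^\perp$, where $G^\perp$ is orthogonal to all $h_j$ for $\langle\cdot,\cdot\rangle_n$. For large $n$, observing $Y$ is equivalent to observing
$$\left(e^{s\theta}x+s\xi,\ G^\perp\right).$$
Under $P_0$, $\xi$ and $G^\perp$ are independent, and the covariance of $\xi$ is the inverse of $(\langle h_j,h_l\rangle_n)_{j,l}$. So the law of $\xi$ tends to $\mathcal N(0,I_k)$ in TV.

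Let $\lambda_i$ be the eigenvalues of $K$, and put $p_i=\sigma_n^2\lambda_i/(\sigma_n^2\lambda_i+\tau_n^2)\in(0,1)$. Lemma A.1 of Cai, Munk and Schmidt-Hieber (2010) gives, uniformly on $\Theta$,
$$\sum_i\frac{\lambda_i^2}{(\sigma^2\lambda_i+\tau^2)^2}=\frac{\sqrt n}{4\tau\sigma^3}+o(\sqrt n).$$
Thus $2s^2\sum_ip_i^2\to1$.

Let $z$ and $\psi$ be the coordinates of $\Sigma^{-1/2}G$ and $s\sigma_n\Sigma^{-1/2}M$ in an orthonormal eigenbasis of $K$. By Lemma B.1, $|\psi|^2\to Q_0$. Under $P_\theta$ the $z_i$ are independent normal variables, with means $s^{-1}(e^{s\theta}-1)\psi_i$ and variances $1+(e^{2s\theta}-1)p_i$. The variance perturbations tend to zero uniformly, and the sum of their squares tends to $2\theta^2$. A Taylor expansion gives, under $P_0$ and for each $\theta$,
$$\log\frac{dP_\theta}{dP_0}=\theta\Delta_n-\frac{\theta^2}2(1+Q_0)+o_P(1),\qquad\Delta_n:=s\sum_ip_i(z_i^2-1)+\psi^tz .$$
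The explicit characteristic function of $\Delta_n$ shows that $\Delta_n\overset L\longrightarrow\mathcal N(0,1+Q_0)$.

Replace $G$ by $G^\perp$ in $\Delta_n$, and call the result $\Delta_n^\perp$. The quadratic part changes by $s$ times a quadratic form in $z$ of rank at most $2k$ and bounded norm, hence by $O_P(s)$. The linear part changes by $o_P(1)$, because $\langle M,h_j\rangle_n\to0$. For large $n$, $\Delta_n^\perp$ is a nonconstant polynomial in Gaussian variables and so has a continuous law. A quantile transformation then gives a function $\Delta_n^*$ of $G^\perp$ that is exactly $\mathcal N(0,1+Q_0)$ under $P_0$ and satisfies $\Delta_n^*-\Delta_n=o_P(1)$.

Define $P_\theta^*$ by
$$\frac{dP_\theta^*}{dP_0}=\exp\left(\theta\Delta_n^*-\theta^2(1+Q_0)/2\right).$$
This density is uniformly integrable, differs from $dP_\theta/dP_0$ by $o_P(1)$, and both densities have mean one. Hence the TV distance between $P_\theta$ and $P_\theta^*$ tends to zero for each $\theta$, and so does its average over the prior.

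Under $P_\theta^*$, the vector $\xi$ keeps its law and remains independent of $G^\perp$. The statistic $\Delta_n^*\sim\mathcal N((1+Q_0)\theta,1+Q_0)$ is sufficient in $G^\perp$. It has the same law as $V_0+\sqrt{Q_0}V'$, which is sufficient in $(V_0,V')$. Finally, given $(\theta,x)$, the laws of $e^{s\theta}x+s\xi$ and $(V_1,\dots,V_k)$ differ in TV by $o(1)$, uniformly in $x$. This proves the lemma. □

## Appendix C. A Continuity Lemma

**Lemma C.1.**

*(i) Let $(Z,U)$ and $(Z',U')$ have laws at TV distance at most $\delta$, and let $\mathrm EZ^6,\ \mathrm EZ'^6\le c$. Then, with $C$ depending only on $c$,*
$$|\operatorname{mmse}(Z\mid U)-\operatorname{mmse}(Z'\mid U')|\le C\sqrt\delta .$$

*(ii) For all $s,s'>0$, $|\Phi_\eta(s)-\Phi_\eta(s')|\le C|\log(s'/s)|^{1/2}$, with $C$ depending only on $\nu$ and $\eta$.*

*Proof.* *(i)* Let $Z_B$ be $Z$ truncated to $[-B,B]$, so that $\|Z-Z_B\|_2\le\sqrt c\,B^{-2}$. The map $Z\mapsto Z-\mathrm E[Z\mid U]$ is a linear contraction of $L^2$. So truncation changes each mean squared error by at most $CB^{-2}$. For the truncated variables the two errors differ by at most $4B^2\delta$. Take $B=\delta^{-1/4}$.

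*(ii)* Since $0\le\Phi_\eta\le1$, we may assume $|\log(s'/s)|\le1$. The pair $(sZ_0,U(s))$ is a fixed function of $(x,sZ_0,\dots,sZ_k)$. Hence $(Z_0,U(s))$ and $((s'/s)Z_0,U(s'))$ are at TV distance at most $C(1+\mathrm Ek)|\log(s'/s)|$. Their mean squared errors are $\Phi_\eta(s)$ and $(s'/s)^2\Phi_\eta(s')$, and (i) gives the result. □
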